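# Optimal Mistake Bounds for Weak-to-Strong Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a $\gamma$-weak learner using a class of VC-dimension $d$, the optimal error from $m$ examples is $\Theta(d/(\gamma^2m))$, and a Majority-of-3 large-margin classifiers attains it. We ask whether a single learning problem can be this hard at all sample sizes, and show that it cannot. The optimal expected number of mistakes on a stream of $m$ i.i.d. examples is $\Theta(d\gamma^{-2}\log_{1/\gamma}(m/d))$. For large $m$, this is a factor $\ln(1/\gamma)$ below the sum of the optimal errors. With $m$ unlabeled examples, the optimum drops to $\Theta(d\gamma^{-2}+d\gamma^{-1}\ln(m/d))$, although no assumption connects the distribution to the target.

## 1 Introduction

Boosting turns rules that barely beat a coin flip into an accurate classifier, and a basic task of its theory is to say how much data this takes. Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC-dimension $d\ge1$, and let $0<\gamma<1/2$. We write $\mathcal C_\gamma(\mathcal H)$ for the set of concepts $c^*\in\{-1,1\}^{\mathcal X}$ such that, under every finitely supported distribution, some $h\in\mathcal H$ has error at most $1/2-\gamma$. This set contains every target that has a $\gamma$-weak learner using $\mathcal H$.

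A *voting classifier* is an element $f$ of the convex hull $\Delta(\mathcal H)$, and its *margin* on $(x,y)$ is $yf(x)$. By the minimax theorem, $c^*\in\mathcal C_\gamma(\mathcal H)$ exactly when every finite set labeled by $c^*$ admits a voting classifier with all margins at least $2\gamma$.

Margins have been the main tool for analyzing boosting since Schapire et al. (1998). We now know that a voting classifier with margins above $\gamma$ on $m$ examples has, with probability $1-\delta$, error

$$O\left(\frac{d\ln(e+\gamma^2m/d)}{\gamma^2m}+\frac{\ln(1/\delta)}m\right).$$

Høgsgaard and Larsen (2025) proved this up to doubly logarithmic factors, which Høgsgaard (2026) removed. Other algorithms do better. Larsen and Ritzert (2022) showed that, for small $\gamma$ and $d=\Omega(\ln(1/\gamma))$, the optimal expected error is

$$\Theta\left(\frac d{\gamma^2m}\right).\tag{1}$$

Their lower bound holds even when the distribution is known, so unlabeled data cannot improve (1). Høgsgaard and Larsen (2025) proved that a majority vote of three independently trained large-margin classifiers attains it.

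The lower bound in (1) uses a different problem for each $m$, whereas a learner that keeps collecting data faces only one problem. We therefore ask whether one problem can be this hard along the whole learning curve.

To make this precise, we count mistakes on a stream, following Haussler et al. (1994). Points $x_1,x_2,\dots$ are drawn i.i.d. from an unknown distribution $\mathcal D$. In round $t$ the learner sees $x_t$, predicts its label, and is then told $c^*(x_t)$. Let $M_m$ be the number of mistakes in the first $m$ rounds. Then $\mathbb E[M_m]$ is the area under the learning curve, and summing (1) gives

$$\mathbb E[M_m]=O\left(\frac d{\gamma^2}\ln\left(e+\frac{\gamma^2m}d\right)\right).\tag{2}$$

This is the best general bound we know of. It is natural to expect it to be tight. The class $\mathcal C_\gamma(\mathcal H)$ can have VC-dimension $v=\Theta(d/\gamma^2)$, and there are classes of VC-dimension $v$ that force $\Omega(v\ln(m/v))$ mistakes even under a known distribution.

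**New Mistake Bounds.** Our first result shows that the logarithm in (2) can be taken to base $1/\gamma$.

**Theorem 1.** *There is a universal constant $C$ such that: For every $\mathcal H$ of VC-dimension $d$ and every $0<\gamma<1/2$, there is a deterministic algorithm that, for all $\mathcal D$, all $c^*\in\mathcal C_\gamma(\mathcal H)$ and all $m\ge d/\gamma^2$, satisfies*

$$\mathbb E[M_m]\le C\,\frac d{\gamma^2}\cdot\frac{\ln(m/d)}{\ln(1/\gamma)}.$$

Our second result shows that unlabeled data saves a full factor $1/\gamma$ in the coefficient of $\ln m$. It rests on a bound that needs no randomness in the data.

**Theorem 2.** *There is a universal constant $C$ such that: For every $\mathcal H$ of VC-dimension $d$ and every $0<\gamma<1/2$, the following hold.*

1. *For every finite $U\subseteq\mathcal X$, there is a deterministic algorithm with the following guarantee. On any sequence of examples from $U\times\{-1,1\}$ on which some voting classifier has margin above $\gamma$ in all but $b$ rounds, its number of mistakes is at most*
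$$4b+C\left(\frac d{\gamma^2}+\frac d\gamma\ln\left(e+\frac{|U|}d\right)\right).$$
2. *There is an algorithm that receives $m$ independent unlabeled examples from $\mathcal D$ in advance and, for all $\mathcal D$ and $c^*\in\mathcal C_\gamma(\mathcal H)$, satisfies*
$$\mathbb E[M_m]\le C\left(\frac d{\gamma^2}+\frac d\gamma\ln\left(e+\frac md\right)\right).$$

For comparison, Winnow (Littlestone, 1988) run on the restrictions of $\mathcal H$ to $U$ guarantees $O(d\gamma^{-2}\ln(e+|U|/d))$ mistakes when $b=0$.

Both bounds on $\mathbb E[M_m]$ are optimal, under the same kind of condition on $d$ as in (1).

**Theorem 3.** *There are universal constants $c,C>0$ such that: For $0<\gamma\le c$ and $d\ge C\ln(1/\gamma)$, there is a class $\mathcal H$ of VC-dimension at most $d$ with the following property. For every $m\ge d/\gamma^2$, every $u\ge0$ and every randomized algorithm receiving $u$ unlabeled examples in advance, some $\mathcal D$ and $c^*\in\mathcal C_\gamma(\mathcal H)$ give*

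$$\mathbb E[M_m]\ge c\left(\frac d{\gamma^2}\max\left\{1,\ \log_{1/\gamma}\frac m{d+u}\right\}+\frac d\gamma\ln\frac md\right).$$

Taking $u=0$ matches Theorem 1, and taking $u\ge m$ matches Theorem 2. The theorem also shows that $d(m/d)^{0.99}$ unlabeled examples are worth only a constant factor.

**New Results on Learning Curves.** Let $\mathrm{err}_t$ be the probability of a mistake in round $t$, which is the expected error after $t-1$ examples. The *upper logarithmic density* of $A\subseteq\mathbb N$ is $\limsup_m(\ln m)^{-1}\sum_{t\in A,\,t\le m}1/t$. For small $\gamma$, our algorithms beat (1) on every fixed problem at most sample sizes.

**Corollary 4.** *There is a universal constant $C$ such that: For all $\mathcal D$, $c^*\in\mathcal C_\gamma(\mathcal H)$ and $\eta>0$, the algorithm of Theorem 1 satisfies*

$$\mathrm{err}_t\le\frac{Cd}{\eta\,\gamma^2\ln(1/\gamma)\,t}$$

*outside a set of upper logarithmic density at most $\eta$. An algorithm with unlimited unlabeled data satisfies the same statement with the bound $Cd/(\eta\gamma t)$.*

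Majority-of-3 has no such guarantee. Its learning curve can stay at the level (1) forever.

**Proposition 5.** *Let $\gamma$ and $d$ be as in Theorem 3. There are a class $\mathcal H$ of VC-dimension at most $d$, a distribution, a target in $\mathcal C_\gamma(\mathcal H)$, and a learner that always returns a voting classifier with training margins at least $2\gamma$, with the following property. For every $m\ge d/\gamma^2$, the majority of its outputs on three independent samples of size $m$ has expected error $\Omega(d/(\gamma^2m))$.*

Our upper bounds are statistical: the algorithms use knowledge of $\mathcal H$ and $\gamma$ and are not computationally efficient. We also do not determine the exact tradeoff for all $u$ between $d(m/d)^{0.99}$ and $m$.

**Related Work.** The VC-dimension of $\gamma$-weakly learnable classes was studied by Alon et al. (2021) and recently by da Cunha et al. (2026). Our results show that such classes are easier on streams than the worst classes of VC-dimension $d/\gamma^2$.

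Antos and Lugosi (1998) and Bousquet et al. (2023) prove lower bounds for one distribution at infinitely many sample sizes. Such bounds are compatible with Corollary 4, since those sample sizes can be sparse. The value of seeing the points in advance in online learning was studied by Ben-David et al. (1997), Kakade and Kalai (2005) and Chase et al. (2025), in terms of the VC and Littlestone dimensions of the target class.

## 2 Proof Overviews and Notation

We explain the upper bounds in the order in which we prove them, then the lower bound, and finally list the known results that we use.

### 2.1 Learning with Unlabeled Data

**One Cover for All Distributions.** The standard approach covers $\Delta(\mathcal H)$ in $\ell_\infty$ on $U$, which leads to the product $d\gamma^{-2}\ln|U|$. A weaker object suffices. We run Weighted Majority (Littlestone and Warmuth, 1994) and update only after mistakes. Then one expert only has to be good on average over the mistake rounds.

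These rounds are unknown in advance, so we need a single set that is an $L_1(\nu)$-cover for every distribution $\nu$ on $U$. Distribution-independent covers appear in private learning (Beimel et al., 2013), and Feldman and Xiao (2015) related them to mistake bounds.

**Separating the Two Costs.** Approximating $f=\sum_h\alpha_hh$ within $\gamma$ by sampling takes about $1/\gamma^2$ hypotheses. Naming each of them on $U$ costs $d\ln|U|$ bits. Instead, we first name $O(d/\gamma)$ points drawn from $\nu$. A hypothesis can be learned to error $\gamma$ from its values on these points, and those values take few bits. The points are shared by all the hypotheses, so we pay $\ln|U|$ only $O(d/\gamma)$ times.

Sampling at several scales removes a remaining factor $\ln(1/\gamma)$. This last step follows the use of Maurey's method for the entropy of convex hulls (Ball and Pajor, 1990).

### 2.2 Learning without Unlabeled Data

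**The Past as Unlabeled Data.** The cover needs far fewer than $d/\gamma^2$ points resembling the mistakes. As a result, $t$ past examples can serve as unlabeled data for the next $\gamma^{-1/8}t$ rounds. The past does not contain the future mistakes, but a margin generalization bound shows that some reweighting of the past resembles them.

**Localization.** Restarting in each epoch would repeatedly incur a cost proportional to $\ln t$. We avoid this with a probabilistic forecaster whose total logarithmic loss is $O(d\gamma^{-2}\ln(m/d))$. Where it is very confident we follow it, and charge our mistakes to its loss. The remaining region contains few examples, so restarting there is cheap.

The forecaster must lose only one logarithm. The sequential covers of Wu et al. (2023), which handle a more general problem, lose two. We obtain the sharper bound by counting patterns on held-out points.

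### 2.3 Lower Bounds

We place hard instances along a random branch of a tree, as Bousquet et al. (2021, 2023) do. Each node carries a random base class of the kind used by Grønlund et al. (2019). The additional step is to tie the weak hypotheses along a branch together, so that the VC-dimension does not grow with the depth. A deep point reveals the labels above it, so we make consecutive levels differ in mass by a factor $\mathrm{poly}(1/\gamma)$. This produces the logarithm to base $1/\gamma$.

### 2.4 Notation and Tools

We write $L(n)=\ln(e+n/d)$, which is increasing and concave, and set $\operatorname{sign}(0)=1$. Let

$$\mathcal H_3=\{\operatorname{Maj}(h_1,h_2,h_3):h_1,h_2,h_3\in\mathcal H\}\supseteq\mathcal H.$$

Fix a well-ordering of $\mathcal H$. For a finite set $Z$, let $h_Z$ be the first hypothesis that agrees with $h$ on $Z$. All constants in $O(\cdot)$ are universal, and we ignore routine measurability issues. We use the following results.

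* **(F1)** (Sauer, 1972.) A class of VC-dimension $d$ has at most $(en/d)^d$ patterns on $n\ge d$ points. In particular, it has at most $e^{2dL(n)}$ patterns on any $n$ points.
* **(F2)** (Aden-Ali et al., 2024.) If $h\in\mathcal H$ and $Z_1,Z_2,Z_3$ are independent samples of size $n$ from $\nu$, then $\mathbb E\,\nu(\operatorname{Maj}(h_{Z_1},h_{Z_2},h_{Z_3})\ne h)=O(d/n)$.
* **(F3)** (Høgsgaard, 2026, Theorem 1.) Let $\mathcal B$ have VC-dimension $O(d)$ and let $0<\sigma\le1$. With probability at least $1-\delta$ over $n$ i.i.d. labeled examples, every $F\in\Delta(\mathcal B)$ with margin above $\sigma$ on all of them satisfies
$$\Pr[yF(x)\le0]=O\left(\frac{dL(n)}{\sigma^2n}+\frac{\ln(e/\delta)}n\right).$$
* **(F4)** (Haussler et al., 1994.) A set $P\subseteq\{-1,1\}^n$ of VC-dimension at most $v$ contains at most $v|P|$ unordered pairs that differ in exactly one coordinate.
* **(F5)** (Alon et al., 2021.) The class $\mathcal C_\gamma(\mathcal H)$ has VC-dimension $O(d/\gamma^2)$.

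**Organization of Paper.** Section 3 derives Theorem 2 from a covering lemma, which Section 4 proves. Section 5 proves Theorem 1 and Corollary 4. Sections 6 and 7 prove Theorem 3 and Proposition 5.

## 3 Upper Bound with Unlabeled Data

We state the covering lemma in a form that also allows points outside $U$, since Section 5 needs this.

Let $U\subseteq\mathcal X$ be finite and nonempty, and let $0<\varepsilon\le\theta\le1$. A finitely supported distribution $\nu$ on $\mathcal X$ is *$(\varepsilon,\theta)$-represented by $U$* if:

* **(a)** $\nu(h\ne h')\le\varepsilon$ for all $h,h'\in\mathcal H$ that agree on $U$, and
* **(b)** some distribution $\hat\nu$ on $U$ satisfies $\nu(g\ne g')\le\hat\nu(g\ne g')+\theta$ for all $g,g'\in\mathcal H_3$.

Every distribution on $U$ has both properties.

**Lemma 6.** *There is a universal constant $C$ such that: For all $U,\varepsilon,\theta$ as above, there is a set $\mathcal N=\mathcal N(U,\varepsilon,\theta)$ of real functions on $\mathcal X$ with*

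$$\ln|\mathcal N|\le\frac{Cd}{\varepsilon^2}\bigl(1+\theta L(|U|)\bigr)$$

*and the following property. For every $f\in\Delta(\mathcal H)$ and every $\nu$ that is $(\varepsilon,\theta)$-represented by $U$, some $\tilde f\in\mathcal N$ has $\mathbb E_\nu|f-\tilde f|\le3\varepsilon$.*

The proof is deferred to Section 4. We use the cover in the following algorithm, called $\mathrm{WM}(\mathcal N)$. Each $\tilde f\in\mathcal N$ starts with weight $1$ and votes $\operatorname{sign}(\tilde f(x))$. The algorithm predicts the weighted majority. After a mistake, and only then, it halves the weights of the functions that voted wrongly.

**Lemma 7.** *Suppose $\mathrm{WM}(\mathcal N)$ makes $k\ge1$ mistakes, and let $\nu$ be the empirical distribution of the points in those rounds. Suppose $f$ has margin above $\gamma$ in all but $b$ rounds, and some $\tilde f\in\mathcal N$ has $\mathbb E_\nu|f-\tilde f|\le\gamma/8$. Then $k\le4b+5\ln|\mathcal N|$.*

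*Proof.* If $yf(x)>\gamma$ and $\tilde f$ votes wrongly, then $|f(x)-\tilde f(x)|>\gamma$. Hence the weight of $\tilde f$ is halved at most $b+k/8$ times. Each mistake multiplies the total weight by at most $3/4$, so

$$2^{-b-k/8}\le|\mathcal N|(3/4)^k.$$

The claim follows since $\ln(4/3)-(\ln2)/8>1/5$ and $5\ln2<4$. ∎

*Proof of Theorem 2.* For part 1, run $\mathrm{WM}(\mathcal N(U,\gamma/24,\gamma/24))$. The empirical distribution of its mistakes is supported on $U$, so Lemmas 6 and 7 give the bound.

For part 2, we use a random playout in the sense of Rakhlin et al. (2012). Let $x_1',\dots,x_m'$ be the unlabeled examples. In round $t$, start the algorithm of part 1 afresh with

$$U_t=\{x_1,\dots,x_t,x'_{t+1},\dots,x'_m\},$$

feed it the first $t-1$ labeled examples, and output its prediction on $x_t$.

The probability of a mistake in round $t$ is unchanged if we replace $x'_{t+1},\dots,x'_m$ by $x_{t+1},\dots,x_m$. After this replacement, every round uses the same set $\{x_1,\dots,x_m\}$. Thus $\mathbb E[M_m]$ equals the expected number of mistakes in a single run of the algorithm of part 1. Since $c^*\in\mathcal C_\gamma(\mathcal H)$, that run has $b=0$. ∎

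## 4 Bound on the Cover

We define the cover, count its elements, and then show that a random element approximates $f$.

*Proof of Lemma 6.* Write $L=L(|U|)$ and $J=\lceil\log_2(1/\theta)\rceil$, so that $\theta/2<2^{-J}\le\theta$. For $0\le j\le J$, consider three subsets $Z_{j,1},Z_{j,2},Z_{j,3}$ of $U$, each of size at most $d2^j$. Given these sets, define

$$\pi_{-1}h=0,\qquad\pi_jh=\operatorname{Maj}(h_{Z_{j,1}},h_{Z_{j,2}},h_{Z_{j,3}}),\qquad\pi_{J+1}h=h_U.$$

For a constant $A\ge2$ chosen below, let

$$n_j=\lceil A2^{-j/2}/\varepsilon^2\rceil\quad(0\le j\le J),\qquad n_{J+1}=\lceil A\theta/\varepsilon^2\rceil.$$

Each quantity being rounded is at least $1$. Let $\mathcal N$ consist of all functions

$$\tilde f=\sum_{j=0}^{J+1}\frac1{n_j}\sum_{i=1}^{n_j}\bigl(\pi_jh_{j,i}-\pi_{j-1}h_{j,i}\bigr),\tag{3}$$

over all choices of the sets $Z_{j,a}$ and of hypotheses $h_{j,i}\in\mathcal H$.

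*Size.* For $s\ge d$, the set $U$ has at most $e^{2sL}$ subsets of size at most $s$. The logarithm of the number of choices of the sets is therefore $O(dL/\theta)$. This is $O(d\theta L/\varepsilon^2)$, because $\varepsilon\le\theta$.

Now fix the sets. For $0\le j\le J$, (F1) shows that $\pi_jh$ ranges over at most $(e2^j)^{3d}$ functions. So $\pi_jh-\pi_{j-1}h$ ranges over at most $e^{6d(j+1)}$ functions. The last difference $\pi_{J+1}h-\pi_Jh$ is determined by the restriction of $h$ to $U$, and so ranges over at most $e^{2dL}$ functions. The logarithm of the number of functions (3) is thus at most

$$\sum_{j=0}^J6d(j+1)n_j+2dLn_{J+1}=O\left(\frac{Ad}{\varepsilon^2}(1+\theta L)\right).$$

*Approximation.* Fix $f=\sum_h\alpha_hh$ and $\nu$, and let $\hat\nu$ be as in (b). Form each $Z_{j,a}$ from $d2^j$ draws from $\hat\nu$, and draw each $h_{j,i}$ according to $\alpha$, all independently.

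For every fixed $h$ and $0\le j\le J$, (F2) and (b) give

$$\mathbb E\,\nu(\pi_jh\ne h)\le O(2^{-j})+\theta=O(2^{-j}).$$

By (a), we also have $\nu(\pi_{J+1}h\ne h)\le\varepsilon\le\theta$. Consequently, for a universal constant $C_0$,

$$\mathbb E\,\mathbb E_\nu(\pi_jh-\pi_{j-1}h)^2\le\begin{cases}C_02^{-j}&0\le j\le J,\\ C_0\theta&j=J+1.\end{cases}$$

Conditioned on the sets, the terms of (3) are independent, and their means telescope to $f_U=\sum_h\alpha_hh_U$. Adding variances gives

$$\mathbb E\,\mathbb E_\nu(\tilde f-f_U)^2\le\sum_{j=0}^J\frac{C_02^{-j}}{n_j}+\frac{C_0\theta}{n_{J+1}}\le\frac{5C_0\varepsilon^2}A.$$

Take $A=\max\{2,5C_0\}$. Then some outcome has $\mathbb E_\nu|\tilde f-f_U|\le\varepsilon$. Property (a) gives $\mathbb E_\nu|f-f_U|\le2\varepsilon$, and the triangle inequality completes the proof. ∎

## 5 Final Upper Bound

Theorem 1 follows from two lemmas. The first allows the stream to be longer than the unlabeled sample.

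**Lemma 8.** *There is a deterministic algorithm, depending only on $\mathcal H$ and $\gamma$, such that: For all $\mathcal D$, $c^*\in\mathcal C_\gamma(\mathcal H)$ and integers $u,T\ge0$, given $u$ unlabeled examples, its expected number of mistakes on an independent stream of length $T$ is*

$$O\left(\frac d{\gamma^2}+\left(1+\frac T{u+1}\right)\frac{dL(u)}{\gamma^{3/2}}\right).$$

*The algorithm is not told $T$.*

The second provides the forecaster. A *forecast* $p$ assigns to each point $x$ a distribution $p(\cdot\mid x)$ on $\{-1,1\}$. Its *logarithmic loss* is $\mathbb E_{x\sim\mathcal D}[-\ln p(c^*(x)\mid x)]$.

**Lemma 9.** *Let $\mathcal C\subseteq\{-1,1\}^{\mathcal X}$ have VC-dimension at most $v$. For each $s\ge1$, there is a rule computing a forecast $p_s$ from $2s$ examples such that: For all $\mathcal D$ and $c^*\in\mathcal C$, the expected logarithmic losses $a_s$ of these forecasts satisfy*

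$$\sum_{s=n}^{m-1}a_s\le n+4v\ln(m/n)\qquad\text{for all }1\le n\le m.$$

We first deduce the theorem and then return to the lemmas.

*Proof of Theorem 1.* Set

$$K=d/\gamma^2,\qquad\rho=\lceil\gamma^{-1/8}\rceil,\qquad I=\gamma^{-1/4},\qquad n_j=\lceil K\rceil\rho^j\quad(j\ge0).$$

Note that $2\le\rho\le2\gamma^{-1/8}$. The algorithm predicts $1$ in the first $8n_0=O(K)$ rounds. Epoch $j$ consists of rounds $8n_j+1,\dots,8n_{j+1}$, and proceeds as follows.

1. Apply Lemma 9 to $\mathcal C_\gamma(\mathcal H)$, and let $\bar p_j$ be the average of $p_s$ over $n_j\le s<2n_j$. This uses only the first $4n_j$ examples.
2. Let $R_j=\{x:\min_y\bar p_j(y\mid x)\ge e^{-I}\}$. Outside $R_j$, predict the label that $\bar p_j$ finds more likely.
3. Pass the rounds with points in $R_j$ to a fresh copy of the algorithm of Lemma 8. Its unlabeled sample consists of those of $x_{4n_j+1},\dots,x_{8n_j}$ that lie in $R_j$.

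We may assume $m>8n_0$. We count all mistakes in the epochs with $8n_j<m$. Since $\log_{1/\gamma}(m/d)\ge2$, there are at most $9\log_{1/\gamma}(m/d)$ such epochs.

Let $\lambda_j$ be the logarithmic loss of $\bar p_j$, and let $B_j=\sum_{s=n_j}^{2n_j-1}a_s$. By convexity, $\mathbb E\lambda_j\le B_j/n_j$. The ranges $[n_j,2n_j)$ are disjoint, so Lemma 9 and (F5) give

$$\sum_{j:\,8n_j<m}B_j=O(K\ln(m/d)).\tag{4}$$

*Mistakes outside $R_j$.* At a point outside $R_j$ where we err, the forecast has loss greater than $I$. Such points have mass at most $\lambda_j/I$. The epoch has at most $8\rho n_j$ rounds, so the expected number of these mistakes is at most

$$8\rho B_j/I\le16\gamma^{1/8}B_j.\tag{5}$$

*Mistakes inside $R_j$.* At every point of $R_j$, the loss is at least $-\ln(1-e^{-I})\ge e^{-I}$. Thus $\mu=\mathcal D(R_j)$ satisfies $\mathbb E\mu\le e^IB_j/n_j$.

Condition on the first $4n_j$ examples, which fixes $R_j$, and suppose $\mu>0$. Let $u$ and $T$ count the unlabeled and stream points passed on in step 3. They are independent, with $u\sim\operatorname{Bin}(4n_j,\mu)$ and $\mathbb ET\le8\rho n_j\mu$. Given their positions, these points are i.i.d. from $\mathcal D$ conditioned on $R_j$, so Lemma 8 applies.

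Let $u'\sim\operatorname{Bin}(4n_j+1,\mu)$. Then $\Pr[u=i]/(i+1)=\Pr[u'=i+1]/((4n_j+1)\mu)$. Together with Jensen's inequality, this gives

$$\mathbb E\left[\left(1+\frac T{u+1}\right)L(u)\right]\le\mathbb EL(u)+2\rho\,\mathbb EL(u')\le3\rho L(5n_j\mu).$$

Averaging over the first $4n_j$ examples, and using $1/\gamma^2=I^8$, we get

$$\mathbb EL(5n_j\mu)\le L(5e^IB_j)\le I+8\ln I+\ln(e+5B_j/K)\le10I+2B_j/K.$$

By Lemma 8, the expected number of mistakes inside $R_j$ is therefore

$$O\bigl(K+\rho\sqrt\gamma\,(IK+B_j)\bigr)=O\bigl(K+\gamma^{1/8}B_j\bigr).\tag{6}$$

Summing (5) and (6) over the epochs and applying (4) gives

$$\mathbb E[M_m]=O\bigl(K\log_{1/\gamma}(m/d)+\gamma^{1/8}K\ln(m/d)\bigr).$$

The theorem follows because $\gamma^{1/8}\le8/\ln(1/\gamma)$. ∎

*Proof of Lemma 8.* For $u=0$ the bound exceeds $T$, so assume $u\ge1$. Let $U$ be the set of unlabeled points, and put $\varepsilon=\gamma/24$ and $\theta=\sqrt\gamma$. The algorithm is $\mathrm{WM}(\mathcal N(U,\varepsilon,\theta))$.

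Let $\Psi$ be the convex hull of the indicator functions $\mathbf 1\{g\ne g'\}$ with $g,g'\in\mathcal H_3$. Put $r=C_1(1+T/u)\,dL(u)$ for a large universal constant $C_1$. We claim that, with probability at least $1-2/(u+1)$, both of the following hold.

* **(i)** Any $h,h'\in\mathcal H$ that agree on $U$ differ in at most $r$ rounds of the stream.
* **(ii)** For every $\phi\in\Psi$, at most $r/\theta^2$ rounds have $\phi(x_t)\ge\max_U\phi+\theta/2$.

To see this, generate the data as follows. Draw $u+T$ points from $\mathcal D$. Independently draw $u$ indices uniformly with replacement, and add further random indices until there are $u$ distinct ones. The points at these indices form the unlabeled sample, and the others form the stream. This gives the correct joint distribution. Conditioned on the $u+T$ points, $U$ contains an i.i.d. sample of size $u$ from their empirical distribution.

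Let $\mathcal B$ consist of the constants $\pm1$ and the products $gg'$ with $g,g'\in\mathcal H_3$. It has at most $(en/d)^{6d}+2$ patterns on $n\ge d$ points, so its VC-dimension is $O(d)$. We apply (F3) to $\mathcal B$ and the empirical distribution, with all labels equal to $1$ and $\delta=1/(u+1)$. Note that $\ln(e/\delta)=O(dL(u))$.

Taking $\sigma=1/2$ and $F=hh'$ gives (i). For (ii), take $\sigma=\theta/4$ and let $a=\max_U\phi+\theta/2$. If $a>1$ there is nothing to prove. Otherwise,

$$F=a-\phi=\tfrac12(1-2\phi)+\tfrac12(2a-1)$$

lies in $\Delta(\mathcal B)$. It is at least $\theta/2$ on $U$, and it is nonpositive wherever $\phi\ge a$. This proves the claim.

Suppose now that (i) and (ii) hold and that the algorithm makes $k\ge24r/\gamma^{3/2}$ mistakes. Let $\nu$ be their empirical distribution. Since $r/k\le\varepsilon$, (i) gives property (a). Since $r/(\theta^2k)\le\theta/2$, (ii) gives

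$$\mathbb E_\nu\phi\le\max_U\phi+\theta\qquad\text{for all }\phi\in\Psi.$$

Only finitely many patterns occur on the $u+T$ points, so the minimax theorem applies. With $\hat\nu$ ranging over distributions on $U$, it yields

$$\min_{\hat\nu}\max_{\phi\in\Psi}\bigl(\mathbb E_\nu\phi-\mathbb E_{\hat\nu}\phi\bigr)=\max_{\phi\in\Psi}\bigl(\mathbb E_\nu\phi-\max_U\phi\bigr)\le\theta.$$

This is property (b). Some voting classifier has margin at least $2\gamma$ on the whole stream, so Lemmas 6 and 7 give

$$k=O\bigl(d\gamma^{-2}+d\gamma^{-3/2}L(u)\bigr).$$

Thus, when (i) and (ii) hold, the number of mistakes is at most the larger of this quantity and $24r/\gamma^{3/2}$. The failure event adds at most $2T/(u+1)$ to the expectation. ∎

*Proof of Lemma 9.* For $V\subseteq\mathcal C$ and a sequence $Z$ of points, let $\Pi(V,Z)$ be the number of patterns of $V$ on $Z$. Let $V_a$ be the set of concepts consistent with $a$ random labeled examples, and let $Z_b\sim\mathcal D^b$ be independent of these examples. Define

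$$\Phi(a,b)=\mathbb E\ln\Pi(V_a,Z_b).$$

Since $c^*\in V_a$, we have $0\le\Phi(a,b)\le b$. We first show that

$$\Phi(a,b+1)\le\Phi(a,b)+\frac{2v}{b+1}.\tag{7}$$

Fix $V_a$ and $Z_{b+1}$. Let $P$ be the number of patterns, and let $P_i$ be the number that remain after deleting coordinate $i$. Then $P_i\ge P/2$, and $P-P_i$ counts the pairs of patterns that differ only in coordinate $i$. By (F4),

$$\sum_{i=1}^{b+1}\ln\frac P{P_i}\le\sum_{i=1}^{b+1}\frac{2(P-P_i)}P\le2v.$$

Taking expectations proves (7), as the coordinates are exchangeable given $V_a$.

To define $p_s$, use the first $s$ examples to form $V_s$, and the points of the next $s$ examples as $Z_s$. Set

$$p_s(y\mid x)=\frac{\Pi(\{c\in V_s:c(x)=y\},\,Z_s)}{\Pi(V_s,\,(Z_s,x))}.$$

The two numerators add up to the denominator, so this is a forecast. For a fresh $x\sim\mathcal D$ and $y=c^*(x)$, the set in the numerator is distributed as $V_{s+1}$ and is independent of $Z_s$. Two applications of (7) give

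$$a_s=\Phi(s,s+1)-\Phi(s+1,s)\le\Phi(s,s)-\Phi(s+1,s+1)+\frac{4v}{s+1}.$$

Summing over $n\le s<m$ proves the lemma. ∎

*Proof of Corollary 4.* Suppose $\sum_{t\le m}\mathrm{err}_t\le(B+o(1))\ln m$. Then, by Markov's inequality, the set of $t$ with $\mathrm{err}_t>B/(\eta t)$ has upper logarithmic density at most $\eta$. Theorem 1 supplies $B=O(d/(\gamma^2\ln(1/\gamma)))$.

With unlimited unlabeled data, let $m_i=2^{2^i}$. In rounds $m_{i-1}<t\le m_i$, follow the algorithm of Theorem 2, part 2, with horizon $m_i$. This gives $\mathbb E[M_m]=O(d\gamma^{-1}\ln m+d\gamma^{-2}\ln\ln m)$ as $m\to\infty$, so we may take $B=O(d/\gamma)$. ∎

## 6 Lower Bounds

We need a small base class that realizes every labeling of many points by an unweighted vote of a fixed size.

**Lemma 10.** *Let $0<\gamma\le1/100$, and put*

$$k=\left\lfloor\frac{\ln(1/\gamma)}{64\gamma^2}\right\rfloor,\qquad N=\lceil\gamma^{-10}\rceil,\qquad n=\lceil N/\gamma\rceil.$$

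*There is a set $G\subseteq\{-1,1\}^k$ of size at most $N$ such that: For every $y\in\{-1,1\}^k$, there are $g_{y,1},\dots,g_{y,n}\in G$ with $\frac1n\sum_{j}y_i\,g_{y,j}(i)\ge2\gamma$ for all $i\in[k]$.*

We prove the lemma after the theorem.

*Proof of Theorem 3.* Call a target *good* for a class if some voting classifier has margin at least $2\gamma$ on the whole domain. Good targets lie in $\mathcal C_\gamma$. The *product* of classes on disjoint domains chooses one hypothesis on each domain. VC-dimensions add under products. A target that is good on each domain is good for the product, as we see by multiplying the voting weights.

*The tree class.* A node is a finite sequence of vectors in $\{-1,1\}^k$, and the domain consists of the pairs $(v,i)$ with $v$ a node and $i\in[k]$. A branch is an infinite sequence $\beta=(y^1,y^2,\dots)$. Its node at level $\ell\ge1$ is $v_\ell=(y^1,\dots,y^{\ell-1})$. For $j\in[n]$, define

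$$c_\beta(v_\ell,i)=y_i^\ell,\qquad h_{\beta,j}(v_\ell,i)=g_{y^\ell,j}(i),$$

and let both functions equal $1$ off the branch. The tree class consists of all $h_{\beta,j}$. Averaging over $j$ shows that every $c_\beta$ is good.

Suppose this class shatters a nonempty finite set $P$. Since the pattern with all labels $-1$ occurs, the nodes of $P$ lie on one branch. Let $(v,i)\in P$ have the deepest node, at level $\ell$. If $h_{\beta,j}(v,i)=-1$, then $\beta$ passes through $v$. The restriction of $h_{\beta,j}$ to $P$ is then determined by $j$ and by $g_{y^\ell,j}\in G$. Hence $2^{|P|-1}\le nN$, and the VC-dimension is at most

$$d_0=\lceil1+\log_2(nN)\rceil=\Theta(\ln(1/\gamma)).$$

*The threshold class.* Its domain consists of $r=\lfloor1/(2\gamma)\rfloor$ copies of $[0,1]$. A hypothesis equals $\operatorname{sign}(z-\tau)$ on one copy, and equals a common constant $\pm1$ on all the others. There are at most $4s+2$ patterns on $s$ points, so the VC-dimension is at most $4$. A target with one threshold on each copy is good, since averaging over the $r$ copies and the two constants gives margin $1/r$.

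Let $\mathcal H$ be the product of $q=\lfloor d/(2d_0)\rfloor$ tree classes and $\lfloor d/8\rfloor$ threshold classes. Its VC-dimension is at most $d$. For suitable constants in the theorem, we have

$$qk=\Theta(d/\gamma^2),\qquad qk\le d/\gamma^2,\qquad16k\le\gamma^{-3}.$$

We give three random problems. In each, the target is a fixed good function on the parts of the domain where we do not specify it.

*First problem.* Choose the $q$ branches independently and uniformly, and let $\mathcal D$ be uniform on the $qk$ points at the roots. These points have independent uniform labels. Since $m\ge qk$, each appears in the stream with probability at least $1-1/e$. At its first appearance, the learner errs with probability $1/2$. Thus

$$\mathbb E[M_m]\ge qk/4.\tag{8}$$

*Second problem.* Choose the branches in the same way, and put

$$T_\ell=2k(q+u)(16k)^{\ell-1}.$$

In each tree, give each of the $k$ points $(v_\ell,i)$ on the chosen branch mass $1/T_\ell$. The total mass is at most $q/(q+u)\le1$. Put the rest on one fixed point of a threshold domain.

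Fix a tree, a level $\ell$ with $T_\ell\le m$, and an index $i$. The point $(v_\ell,i)$ appears in the first $T_\ell$ rounds with probability at least $1-1/e$. The deeper levels of this tree have mass at most $2k/T_{\ell+1}=1/(8T_\ell)$. Since $u\le T_\ell$, the probability that one of their points appears in the unlabeled sample or in the first $T_\ell$ rounds is at most $1/4$.

Consider the event that $(v_\ell,i)$ appears in these rounds and no such deeper point appears. It depends only on the sequence of (tree, level, index) triples drawn, which is independent of the branches. Condition on any such sequence in the event. When the learner first predicts at $(v_\ell,i)$, everything it has seen is a function of branch coordinates other than $y_i^\ell$. It therefore errs with probability $1/2$.

So each such point contributes at least $\frac12(1-\frac1e-\frac14)>\frac16$ expected mistakes. Since $T_\ell\le(d+u)\gamma^{-3\ell}$, we get

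$$\mathbb E[M_m]\ge\frac{qk}6\left\lfloor\frac13\log_{1/\gamma}\frac m{d+u}\right\rfloor.\tag{9}$$

*Third problem.* Let $\mathcal D$ be uniform on the $r'=r\lfloor d/8\rfloor$ unit intervals, and choose their thresholds independently and uniformly. Note that $r'=\Theta(d/\gamma)$ and $r'\le d/(16\gamma)$.

Consider the $s$-th stream point that falls in a given interval. With probability $2/(s+1)$, no earlier stream point lies between it and the threshold. Given this event and the past, the point and the threshold are independent and uniform in the gap left by the earlier labels. The learner then errs with probability at least $1/4$.

An interval receiving $S$ points thus contributes at least $\sum_{s=1}^S\frac1{2(s+1)}\ge\frac12\ln\frac{S+2}2$ expected mistakes. The binomial count $S$ is at least $\lfloor m/r'\rfloor$ with probability at least $1/2$. Using $\gamma\ge\sqrt{d/m}$, we obtain

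$$\mathbb E[M_m]\ge\frac{r'}4\ln\frac{\gamma m}d\ge\frac{r'}8\ln\frac md.\tag{10}$$

The largest of (8), (9) and (10) is at least a constant times the claimed bound. Some outcome of the corresponding random problem attains its average. ∎

*Proof of Lemma 10.* Let $g$ be uniform on $\{-1,1\}^k$. For each $y$, put $w_y(g)=\prod_i(1+8\gamma y_ig(i))$. Then

$$\mathbb Ew_y=1,\qquad\mathbb E[w_y(g)\,y_ig(i)]=8\gamma,\qquad\mathbb Ew_y^2=(1+64\gamma^2)^k\le1/\gamma.$$

Let $\bar w_y=\min\{w_y,\gamma^{-2}\}$. Since $0\le w_y-\bar w_y\le\gamma^2w_y^2$, we have $\mathbb E[\bar w_y(g)\,y_ig(i)]\ge7\gamma$.

Draw $N$ independent copies $g_1,\dots,g_N$ of $g$. By Hoeffding's inequality, each of the inequalities

$$\frac1N\sum_{a=1}^N\bar w_y(g_a)\le2,\qquad\frac1N\sum_{a=1}^N\bar w_y(g_a)\,y_ig_a(i)\ge6\gamma$$

fails with probability at most $e^{-N\gamma^6/2}\le e^{-\gamma^{-4}/2}$. There are $(k+1)2^k\le e^{\gamma^{-3}}$ of them, so some outcome satisfies them all. Let $G=\{g_1,\dots,g_N\}$ be such an outcome.

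For each $y$, normalizing the weights $\bar w_y(g_a)$ gives a vote with margins at least $3\gamma$. Round each weight up or down to a multiple of $1/n$, keeping the sum equal to $1$. This changes each margin by at most $N/n\le\gamma$. ∎

## 7 Majority-of-3 on a Stream

We finish with a single problem on which Majority-of-3 has error $\Omega(d/(\gamma^2m))$ at every sample size $m\ge d/\gamma^2$.

*Proof of Proposition 5.* Take $G,k,N,q$ from Section 6, and let $k'=qk$. The domain has layers $\ell=1,2,\dots$, each with $k'$ points. A hypothesis equals a member of the product class $G^q$ on one layer, and equals $1$ elsewhere.

A shattered set lies in a single layer, since it must admit the pattern with all labels $-1$. Each layer carries at most $N^q+1$ patterns, so the VC-dimension is at most $d$. By Lemma 10, every labeling that equals $1$ outside a single layer is good.

Let $c^*\equiv1$, and let $\mathcal D$ spread mass $2^{-\ell}$ uniformly over layer $\ell$. On a sample of size $m$, the learner picks the least $\ell\ge1$ with $2^\ell k'\ge2m$. It returns a vote with margin at least $2\gamma$ for the labeling that is $-1$ exactly on the unsampled points of layer $\ell$. All its training margins are then at least $2\gamma$.

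Each point of layer $\ell$ has mass at most $1/(2m)$, so each of the three voters errs on it independently with probability at least $1/2$. Their majority then also errs on it with probability at least $1/2$. For $m\ge k'$ we have $2^\ell k'<4m$, so the expected error is at least

$$2^{-\ell-1}>\frac{k'}{8m}=\Omega\left(\frac d{\gamma^2m}\right).\qquad∎$$
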